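# THE PRICE OF CONVEXITY WITH SEVERAL OUTPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bounded scalar model with $q$ parameters and convex squared losses can only express sign matrices of sign-rank at most $q+1$. Does this restriction survive when the model predicts a vector? We show that it fails with two outputs, or three classes, and we determine what replaces it. Consider models with $k\ge2$ outputs that realize a sign matrix in one coordinate at small margin $\mu$, using predictions bounded away from the boundary of the label ball. The largest attainable sign-rank is $\binom{q+D}{q}^{\Theta(1)}$, where $D=\lceil\min(k,q)/\sqrt\mu\rceil$ and the implied constants are absolute. The parities on $d$ bits have a polynomial-dimensional convex representation exactly when $k/\sqrt\mu=\Omega(d/\log d)$. The upper bound averages tangent maps with polynomial weights and tolerates negative curvature of order $\mu$. The matching constructions use algebraic-geometry codes. We also prove that, on each input, an exactly convex model depends on at most $k$ linear forms of its parameters.

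## 1 INTRODUCTION

Making a training loss convex can cost many parameters. Anonymous (2026) quantified this cost for predictors with values in $[-1,1]$. If every squared loss is convex in $q$ parameters, the predicted signs have sign-rank at most $q+1$, however small the margin. The parities on $d$ bits then need at least $2^{d/2}-1$ parameters.

Squared loss is also used with vector predictions, as in multiclass classification. It is then a sum over output coordinates, and the sum can be convex when its terms are not. This raises a question:

> How much of the price of convexity is due to the squared loss, and how much to having only one output?

One extra output already changes the answer. For $\theta\in[0,1]^d$ and $x\in[-1,1]^d$, put

$$t=\frac1{2d}\sum_{j=1}^d\theta_j(1-x_j),\qquad h_\theta(x)=\Big(\mu\cos(\pi dt),\ \frac t4\Big),\qquad \mu=\frac1{200d^2}.\tag{1}$$

For any label $y$ in the unit disk, the second derivative of $\|h-y\|^2$ in $t$ is at least $1/8-2(1+\mu)\mu\pi^2d^2>0$. Every loss is therefore convex in $\theta$. Yet when $\theta$ is the indicator of a set $A$ and $x$ is Boolean, the first output is $\mu\prod_{j\in A}x_j$. So $d$ parameters express all parities, at a margin of order $d^{-2}$. The problem is to find how parameters, outputs and margin trade against each other.

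**Results.** Suppose the relevant predictions stay away from the boundary of the label ball. We prove that the signs of a convex or nearly convex model are then signs of polynomials of degree $O(\min(k,q)/\sqrt\mu)$ in the parameters (Theorem 3). For parities, the least number of parameters is $\tau\,2^{\Theta(d/\tau)}$ with $\tau=k/\sqrt\mu$, as long as $k\geq2$, $\mu$ is small and $\tau$ is at most a small multiple of $d$ (Theorem 9). Finally, the sign-rank bound is optimal up to an absolute constant in the exponent, simultaneously for all $q$, all $k\ge2$ and all small $\mu$ (Theorem 10).

**Position relative to prior work.** The closest work is Anonymous (2026), whose model is our case $k=1$. That paper separates convex hulls of parameter witnesses and does not determine whether its predictors must be single-index. Proposition 2 shows that exactly convex ones must be. Chornomaz et al. (2025) derive sign-rank at most $q+1$ from an exact reduction of a finite class to $q$-dimensional stochastic convex optimization. Our constructions are representations and do not give such reductions. Williamson et al. (2016) study how a multiclass loss and a link combine to give convexity, whereas we ask what the resulting models can express.

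Several of our tools have precedents. Lemma 1 resembles the tangential cone and finite-curvature conditions used in inverse problems (Hanke et al., 1995; Chavent & Kunisch, 1996). The weights in Theorem 3 are Jackson-type kernels, and Proposition 5 uses sums of Chebyshev polynomials as in Klivans & Servedio (2008). Lemma 6 uses a known regularity property of convex envelopes (Kirchheim & Kristensen, 2001; Azagra et al., 2018).

Our encoding of inner products comes from the Merlin–Arthur protocol of Aaronson & Wigderson (2009), with algebraic-geometry codes as in Rubinstein (2018). At constant margin, the parity tradeoff parallels the one between proof length and communication in such protocols (Klauck, 2003). Our contribution is the connection of these tools to convex losses, and the matching bounds in all three resources.

## 2 SETTING AND THE ROLE OF THE ASSUMPTIONS

Let $B^k$ be the closed Euclidean unit ball in $\mathbb R^k$. A *model with $q$ parameters and $k$ outputs* is a map

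$$h:\Theta\times\mathcal X\to B^k,\qquad \varnothing\ne\Theta\subseteq\mathbb R^q\text{ convex}.$$

Its losses are $\ell_{x,y}(\theta)=\|h_\theta(x)-y\|^2$ for $x\in\mathcal X$ and $y\in B^k$. The model is *$\rho$-weakly convex* if every $\ell_{x,y}+\rho\|\theta\|^2/2$ is convex, and *convex* if this holds with $\rho=0$. When $\Theta$ lies in a ball of radius $R$, we write $\bar\rho=\rho R^2$. For convex models $\bar\rho=0$ and no radius is needed. Throughout, $\kappa=\min(k,q)$, and $c,C$ denote positive absolute constants that may change between statements.

**Margin and headroom.** The sign-rank $\operatorname{sr}(S)$ of a finite sign matrix $S$ is the least rank of a real matrix with the same strict signs. A model *realizes $S$ with margin $\mu>0$* if there are inputs $x_i$ and witnesses $\theta_j\in\Theta$ with

$$S_{ij}\,\langle e_1,h_{\theta_j}(x_i)\rangle\ge\mu\qquad\text{for all }i,j.$$

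The realization has *headroom $r>0$* if also $\|h_{\theta_j}(x_i)\|\le1-r$ for all $i,j$. Headroom ensures that labels surround each witness prediction, so that convexity constrains it from every direction. Proposition 5 removes this assumption at a cost in the dependence on $\mu$.

Adding unused parameters or zero outputs preserves convexity, margin and headroom.

**Regularity.** We assume no smoothness. Passing to the affine hull, we may suppose that $\Theta$ has nonempty interior; a one-point domain is trivial. Fix an input and write $h(\theta)=h_\theta(x)$. For a convex combination $z=\sum_j\lambda_j\theta_j$, every loss satisfies

$$\ell(z)\le\sum_j\lambda_j\ell(\theta_j)+\frac\rho2\sum_j\lambda_j\|\theta_j-z\|^2\le\sum_j\lambda_j\ell(\theta_j)+\frac{\bar\rho}2.\tag{2}$$

With the label $y=h(\theta)$, the first inequality shows that $h$ is continuous at $\theta$ along every segment, even when $\theta$ is a boundary point. Also, $4\langle e_l,h\rangle=\ell_{x,-e_l}-\ell_{x,e_l}$ is a difference of convex functions. Hence $h$ is locally Lipschitz, and differentiable almost everywhere, in the interior of $\Theta$.

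**Lemma 1 (Tangent maps are globally accurate).** *Let $h$ be differentiable at an interior point $\theta_0$, with Jacobian $J$ and $\|h(\theta_0)\|\le1-r$. For any $\theta\in\Theta$, put $\Delta=h(\theta)-h(\theta_0)$ and $a=J(\theta-\theta_0)$. Then*

$$\|\Delta-a\|\le\frac{\|\Delta\|^2+2\bar\rho}{2r},\qquad 2\langle\Delta,a\rangle\ge\|\Delta\|^2-2\bar\rho.\tag{3}$$

*Proof.* For the label $h(\theta_0)+u$, weak convexity and $\|\theta-\theta_0\|\le2R$ give
$$\|\Delta-u\|^2\ge\|u\|^2-2\langle u,a\rangle-2\bar\rho.$$
Equivalently, $2\langle u,\Delta-a\rangle\le\|\Delta\|^2+2\bar\rho$. Maximizing over $\|u\|\le r$ proves the first claim. Taking $u=\Delta$ proves the second. □

For a convex model, the error in (3) depends on the distance between predictions, regardless of the distance between parameters. This forces a rigid structure, which we prove in Appendix A.

**Proposition 2 (Convex models are multi-index).** *In a convex model with $k$ outputs, every input $x$ has a linear map $A_x:\mathbb R^q\to\mathbb R^k$ and a link $\phi_x$ such that $h_\theta(x)=\phi_x(A_x\theta)$ on $\Theta$. The link is injective on the relative interior of $A_x\Theta$.*

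For $k=1$ the link is monotone, which explains the scalar bound $q+1$. For $k\ge2$, one coordinate of an injective link can oscillate, as in (1).

## 3 A MARGIN–OUTPUT REPRESENTATION BOUND

**Theorem 3 (Convex losses force low degree).** *Suppose a $\rho$-weakly convex model with $q$ parameters and $k$ outputs realizes $S$ with margin $\mu$ and headroom $r$. Then*

$$\boxed{\ \bar\rho\le c\,r^2\mu\quad\Longrightarrow\quad\operatorname{sr}(S)\le\binom{q+D}{q},\qquad D=\Big\lceil\frac{C\min(k,q)}{r^2\sqrt\mu}\Big\rceil.\ }\tag{4}$$

We first bound how many well-separated predictions fit in a ball.

**Lemma 4 (Packing).** *Fix an input, and let $t\ge\delta>0$ and $\bar\rho\le\delta^2/8$. Suppose $h(\theta_1),\dots,h(\theta_M)$ lie in a ball of radius $t$ and have pairwise distances greater than $\delta$. Then $M\le(6t/\delta)^{2\kappa}$.*

*Proof.* Comparing volumes in $\mathbb R^k$ gives $M\le(1+2t/\delta)^k\le(6t/\delta)^{2k}$.

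For the bound in $q$, let $V=\operatorname{conv}\{\theta_j\}$ and $\lambda=\delta^2/(32t^2)$. On the set $V_j=(1-\lambda)\theta_j+\lambda V\subseteq V$, inequality (2) with label $h(\theta_j)$ gives
$$\|h-h(\theta_j)\|^2\le4\lambda t^2+\bar\rho/2<\delta^2/4.$$
The sets $V_j$ are therefore disjoint. Comparing volumes in the affine hull of $V$ gives $M\le\lambda^{-q}\le(6t/\delta)^{2q}$. □

*Proof of Theorem 3.* Move each witness slightly along a segment into the interior of $\Theta$. Then move it to a nearby point where all the finitely many maps $\theta\mapsto h_\theta(x_i)$ are differentiable. This can be done while losing at most a factor two in $\mu$ and $r$, which we absorb in the constants. Set $\delta=r\sqrt\mu/2000$, and take $c$ small enough that $\bar\rho\le\delta^2/8$.

Fix a row. Choose a maximal set $\mathcal N$ of witnesses whose predictions have pairwise distances greater than $\delta$. For $j\in\mathcal N$, let $J_j$ be the Jacobian at $\theta_j$, and put
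$$a_j(\theta)=J_j(\theta-\theta_j),\qquad t_j(\theta)=\|h(\theta)-h(\theta_j)\|.$$
Since $t_j\le2$ and $\delta\le r\le1$, Lemma 1 yields

$$\|a_j\|\le5/r,\qquad t_j\le\delta\ \Rightarrow\ \|a_j\|\le2\delta,\qquad t_j\ge\delta\ \Rightarrow\ \|a_j\|\ge t_j/3.\tag{5}$$

Thus the quadratic polynomial $\|a_j\|^2$ detects whether the prediction is near $h(\theta_j)$.

*Polynomial weights.* Choose an odd integer $n\in[1/(r\delta),\,2/(r\delta)]$. The function
$$\psi(s)=\frac{\sin(n\arcsin s)}{ns}$$
is an even polynomial of degree $n-1$. On $(0,1]$ it satisfies $|\psi(s)|\le1/(ns)$. If $0\le ns\le1$, then $ns\le n\arcsin s\le\pi/2$, and so $\psi(s)\ge2/\pi>1/2$. Define
$$w_j(\theta)=\psi\big(r\|a_j(\theta)\|/5\big)^{6\kappa},\qquad W=\sum_{j\in\mathcal N}w_j.$$
Because $\psi$ is even, $w_j$ is a nonnegative polynomial in $\theta$ of degree at most $6\kappa(n-1)$.

Evaluate these quantities at any witness $\theta$. By maximality some $t_j\le\delta$, so (5) gives $W\ge2^{-6\kappa}$. Whenever $t_j\ge\delta$, it also gives $w_j\le(15\delta/t_j)^{6\kappa}$. Hence

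$$w_j/W\le(30\delta/t_j)^{6\kappa}\qquad(t_j\ge\delta).\tag{6}$$

*Concentration of the weights.* Let $T\ge T_0=10^3$. By Lemma 4 and (6), the indices with $T\delta<t_j\le2T\delta$ contribute to $\sum_j(w_j/W)t_j^2$ at most
$$4T^2\delta^2\big[(12T)^2(30/T)^6\big]^\kappa\le4T^2\delta^2(T_0/T)^{4\kappa}\le4\delta^2T_0^4/T^2.$$
The indices with $t_j\le T_0\delta$ contribute at most $T_0^2\delta^2$. Summing over $T=T_0,2T_0,4T_0,\dots$ gives
$$\sum_j\frac{w_j}W\,t_j^2\le\frac{19}3T_0^2\delta^2.$$

*Averaging the tangent maps.* The first inequality in (3) now implies
$$\Big\|h(\theta)-\sum_j\frac{w_j}W\big(h(\theta_j)+a_j(\theta)\big)\Big\|\le\frac{7\cdot10^6\,\delta^2}{2r}=\frac78r\mu<\mu.$$
Since $W>0$, the polynomial
$$P(\theta)=\sum_{j\in\mathcal N}w_j(\theta)\,\langle e_1,h(\theta_j)+a_j(\theta)\rangle$$
has the sign prescribed by this row at every witness. Its degree is at most $6\kappa n\le24000\,\kappa/(r^2\sqrt\mu)$.

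Construct such a polynomial $P_i$ for every row. The matrix $(P_i(\theta_j))$ has signs $S$ and factors through the $\binom{q+D}q$ monomials of degree at most $D$. □

The next bound, proved in Appendix A, needs no headroom.

**Proposition 5 (No headroom).** *If a convex model realizes $S$ with margin $\mu$, then $\operatorname{sr}(S)\le\binom{q+D}q$ for $D=\lceil C\kappa\,\mu^{-3/2}\log(2/\mu)\rceil$.*

## 4 CONVEX REPRESENTATIONS OF PARITIES

Our constructions use linear auxiliary outputs to keep witnesses of opposite signs apart. The first output is a nonlinear function of the auxiliary ones. Their loss absorbs its negative curvature.

**Lemma 6 (Distance gives margin).** *Let $\theta_j\in\mathbb R^q$, let $A_i:\mathbb R^q\to\mathbb R^K$ be linear, and let $0<\gamma\le1$. Suppose that $\|A_i\theta_j\|\le1/4$ for all $i,j$, and that*
$$S_{ij}\ne S_{ij'}\quad\Longrightarrow\quad\|A_i\theta_j-A_i\theta_{j'}\|\ge\gamma.$$
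*Then a convex model with $q$ parameters and $K+1$ outputs realizes $S$ with margin $\gamma^2/16$ and headroom $1/2$.*

*Proof.* Fix a row $i$. Put $Z_\pm=\{A_i\theta_j:S_{ij}=\pm1\}$ and $\eta=\gamma^2/16$. On $\mathbb R^K$ define
$$\underline f(z)=\max\{-\eta,\ \eta-\tfrac14\operatorname{dist}(z,Z_+)^2\},\qquad \overline f(z)=\min\{\eta,\ -\eta+\tfrac14\operatorname{dist}(z,Z_-)^2\},$$
where the distance to an empty set is infinite. The two squared distances sum to at least $\gamma^2/2=8\eta$, so $\underline f\le\overline f$.

Let $\Phi$ be the convex envelope of $G=\overline f+\|z\|^2/4$, and set $f=\Phi-\|z\|^2/4$. The function $\underline f+\|z\|^2/4$ is a maximum of convex functions and lies below $G$. Hence $\underline f\le f\le\overline f$. In particular $|f|\le\eta$, and $f=\pm\eta$ on $Z_\pm$.

The function $G$ is a minimum of quadratics with Hessians at most $I$, so $G(z+v)+G(z-v)\le2G(z)+\|v\|^2$. For any convex combination $z=\sum_l\lambda_lz_l$, it follows that
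$$\Phi(z+v)+\Phi(z-v)\le\sum_l\lambda_l\big(G(z_l+v)+G(z_l-v)\big)\le2\sum_l\lambda_lG(z_l)+\|v\|^2.$$
Taking the infimum over combinations shows that the continuous function $\|z\|^2/2-\Phi$ is midpoint convex, hence convex. So both functions $\|z\|^2/4\pm f$ are convex, and $\|z\|^2+\alpha f$ is convex whenever $|\alpha|\le4$.

On $\Theta=\operatorname{conv}\{\theta_j\}$, define $h_\theta(x_i)=(f(z),z)$ with $z=A_i\theta$. Its norm is at most $1/16+1/4<1/2$. For a label $(y_1,y')$ we have $|f-y_1|\le2$, so the loss equals
$$\max_{|t|\le2}\big\{\|z-y'\|^2+2t(f(z)-y_1)-t^2\big\}.$$
This is a maximum of convex functions. □

To use $K$ auxiliary outputs efficiently, we want a change of sign to alter a constant fraction of them. The following standard form of multiplication code provides this. We derive it in Appendix A to keep the constants uniform. The symbol $*$ denotes the coordinatewise product.

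**Lemma 7 (Multiplication codes).** *For every prime $p$ and integer $K\ge1$, there are a field $\mathbb F$ of degree $\nu\le8$ over $\mathbb F_p$, positive integers $n\ge K/3000$ and $L\le K/\nu$, and an $\mathbb F_p$-linear map $E:\mathbb F_p^n\to\mathbb F^L$ with the following property. For any finite families $x_t,a_t\in\mathbb F_p^n$ with $\sum_t\langle x_t,a_t\rangle\ne0$, the word $\sum_tE(x_t)*E(a_t)$ has at least $L/2$ nonzero coordinates.*

Let $I_{p,d}$ be the matrix indexed by $x,a\in\mathbb F_p^d$ whose entry is $+1$ if $\langle x,a\rangle=0$ and $-1$ otherwise. Then $I_{2,d}$ is the parity matrix $H_d$.

We use the generalized Forster bound (Forster, 2002; Forster et al., 2001). It states that if a real $N\times N$ matrix $M$ has all entries of absolute value at least one, then its sign pattern has sign-rank at least $N/\|M\|_{\rm op}$. Let $\omega$ be a primitive $p$th root of unity and take $M_{xa}=\sum_{t=1}^{p-1}\omega^{t\langle x,a\rangle}$. Its entries are $p-1$ or $-1$, with signs $I_{p,d}$. Each summand is $p^{d/2}$ times a unitary matrix. Therefore

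$$\operatorname{sr}(I_{p,d})\ge p^{d/2}/(p-1).\tag{7}$$

**Lemma 8 (Inner products).** *Let $p,K,n$ be as in Lemma 7, and let $m,b\ge1$ be integers. Convex models with $K+1$ outputs and headroom $1/2$ realize*

*(a) $H_{nmb}$, when $p=2$, with at most $Km\,256^b$ parameters and margin $(64m)^{-2}$;*

*(b) $I_{p,nm}$ with at most $Km$ parameters and margin $(512mp^2)^{-2}$.*

*Proof.* Split $x$ and $a$ into blocks $x_t,a_t\in\mathbb F_p^n$, and put $w(x,a)=\sum_tE(x_t)*E(a_t)$. Fix a basis of $\mathbb F$ over $\mathbb F_p$, and write field elements as $\nu$ digits in $\{0,\dots,p-1\}$. We will construct witnesses $\theta_a$, real linear maps $Z_x$ and an integer $M$ such that

$$Z_x\theta_a\in\{0,\dots,M\}^{\nu L},\qquad Z_x\theta_a\equiv w(x,a)\pmod p.\tag{8}$$

Assume (8), and suppose the entries at $(x,a)$ and $(x,a')$ differ. Then $\langle x,a-a'\rangle\ne0$. By Lemma 7, the word $w(x,a)-w(x,a')=w(x,a-a')$ has at least $L/2$ nonzero coordinates. Hence $\|Z_x\theta_a-Z_x\theta_{a'}\|\ge\sqrt{L/2}$. Since $\nu\le8$, the maps $A_x=Z_x/(4M\sqrt{\nu L})$ satisfy Lemma 6 with $\gamma=1/(16M)$. This gives margin $(64M)^{-2}$ with $\nu L+1\le K+1$ outputs.

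For (a), divide the $mb$ blocks into $m$ groups of size $b$. For each group $g$ and position $l\le L$, let $\theta_a$ contain the one-hot encoding of $(E(a_t)_l)_{t\in g}\in\mathbb F^b$. This uses $Lm|\mathbb F|^b\le Km\,256^b$ coordinates. For fixed $x$, each binary digit of $\sum_{t\in g}E(x_t)_lE(a_t)_l$ is a function of the encoded tuple, hence a real linear function of its one-hot encoding. Adding these digits over the groups, as integers, gives (8) with $M=m$.

For (b), let $\theta_a$ list the digits of all the elements $E(a_t)_l$. This uses $m\nu L\le Km$ coordinates. Multiplication by $E(x_t)_l$ is a $\nu\times\nu$ matrix over $\mathbb F_p$. Lift its entries to $\{0,\dots,p-1\}$ and compute all products and sums over the integers. Each resulting coordinate is a sum of $m\nu$ terms smaller than $p^2$, so (8) holds with $M=8mp^2$. □

**Theorem 9 (The price of parity).** *Let $q_*$ be the least number of parameters in a convex $k$-output model that realizes $H_d$ with margin $\mu$ and headroom $1/2$. If $k\ge2$, $0<\mu\le2^{-12}$ and $\tau=k/\sqrt\mu\le cd$, then*

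$$\boxed{\ \tau\,2^{cd/\tau}\le q_*\le\tau\,2^{Cd/\tau}.\ }\tag{9}$$

*Proof.* For the upper bound, use Lemma 8(a) with $K=k-1$, $m=\lfloor1/(64\sqrt\mu)\rfloor$ and $b=\lceil d/(nm)\rceil$. Then $Km\le\tau$ and $nm\ge\tau/10^6$, so $b=O(d/\tau)$. The matrix $H_d$ is a submatrix of $H_{nmb}$.

For the lower bound, Theorem 3 and (7) give an integer $D$ with $\tau\le D=O(\tau)$ and
$$2^{d/2}\le\binom{q_*+D}D\le\big(e(1+q_*/D)\big)^D.$$
If $c$ is small enough, then $d\ge8D$, and therefore $q_*\ge D\,(2^{d/(2D)}/e-1)\ge D\,2^{d/(4D)}$. □

The quantity $q_*$ cannot increase when outputs are added or the margin is lowered. So for $k\ge2$ and $\mu\le2^{-12}$, it is polynomial in $d$ exactly when $k/\sqrt\mu=\Omega(d/\log d)$. With two outputs, the best margin at polynomial dimension has order $(\log d/d)^2$. At a fixed small margin, order $d/\log d$ outputs are necessary and sufficient. By Proposition 5, this last statement also holds without headroom.

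## 5 THE OPTIMAL SIGN-RANK IN EVERY REGIME

Let $\Sigma(q,k,\mu)$ be the largest sign-rank realized with margin $\mu$ and headroom $1/2$ by a convex model with $q$ parameters and $k$ outputs. The scalar result of Anonymous (2026) gives $\Sigma(q,1,\mu)\le q+1$.

**Theorem 10 (Sharpness).** *For all $q\ge1$, $k\ge2$ and $0<\mu\le2^{-22}$,*

$$\boxed{\ \binom{q+D}q^{c}\le\Sigma(q,k,\mu)\le\binom{q+D}q^{C},\qquad D=\Big\lceil\frac{\min(k,q)}{\sqrt\mu}\Big\rceil.\ }\tag{10}$$

*Proof.* For an integer $C$, every monomial of degree at most $CD$ is a product of $C$ monomials of degree at most $D$. Hence $\binom{q+CD}q\le\binom{q+D}q^C$, and Theorem 3 gives the upper bound.

For the lower bound, put
$$K=\min(k-1,q),\qquad s=q/K,\qquad u=\mu^{-1/2},\qquad v=\min(s,u),\qquad\Lambda=\max(s,u)/v.$$
Then $s\ge1$, $u\ge2048$ and $D\le3Ku$. We have $\log\binom{a+b}a\le a\log(e(1+b/a))$, and the right side increases in both variables. Taking $a=q$ when $s\le u$, and $a=D$ otherwise, gives
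$$\log\binom{q+D}q\le3Kv\log(4e\Lambda).$$
It therefore suffices to prove $\log\Sigma=\Omega(Kv\log(2\Lambda))$.

*Case 1: $\Lambda<2^{22}$.* Apply Lemma 8(b) with $p=2$ and $m=\lfloor\min(s,u/2048)\rfloor\ge v/4096$. The model has at most $Km\le q$ parameters and margin at least $\mu$. By (7), $\log\Sigma\ge(nm/2)\log2=\Omega(Kv)$.

*Case 2: $\Lambda\ge2^{22}$ and $s=\Lambda u$.* Apply Lemma 8(a) with $m=\lfloor u/64\rfloor$ and $b=\lfloor\log_{256}\Lambda\rfloor$. The model has at most $Ku\Lambda=q$ parameters and margin at least $\mu$. By (7), $\log\Sigma\ge(nmb/2)\log2=\Omega(Kv\log\Lambda)$.

*Case 3: $\Lambda\ge2^{22}$ and $u=\Lambda s$.* Here $Kv=q$. Bertrand's postulate gives a prime $p$ with $\Lambda/2048\le p^2\le\Lambda/512$, and then $p\ge\Lambda^{1/4}$. Apply Lemma 8(b) with $m=\lfloor s\rfloor$. The model has at most $q$ parameters. Its margin is at least $\mu$ because $512mp^2\le u$. Put $d=nm\ge q/6000$. If $d\ge4$, then (7) gives $\log\Sigma\ge(d/4)\log p=\Omega(q\log\Lambda)$.

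If $d\le3$, then $q\le18000$, and a one-parameter model suffices. Let $N=\lfloor u/16\rfloor$ and $\theta_j=j/(4N)$ for $1\le j\le N$. Apply Lemma 6 with every $A_i$ the identity on $\mathbb R$ and $\gamma=1/(4N)$. It realizes the $2^N\times N$ matrix of all sign vectors with two outputs and margin $(16N)^{-2}\ge\mu$.

A real matrix with these signs has trivial kernel. Indeed, any nonzero vector has positive inner product with a row that matches its signs. Thus $\log\Sigma\ge\log N=\Omega(\log u)$. This is $\Omega(q\log\Lambda)$, since $q$ is bounded and $\Lambda\le u$. □

Theorem 3 allows negative curvature, while the constructions have none. Theorems 9 and 10 therefore remain true for weakly convex models with $\bar\rho\le c\mu$.

## 6 SCOPE AND CONCLUSION

These results concern representation. The auxiliary outputs are chosen by the construction and do not fit prescribed targets. A witness need not minimize the loss on data labeled by its signs, so we obtain no algorithm for learning parities. The links in Lemma 6 are not claimed to be efficiently computable, although the link in (1) is.

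The sharp dependence on the margin is proved with constant headroom. Without headroom, Proposition 5 has $\mu^{-3/2}\log(2/\mu)$ in place of $\mu^{-1/2}$, and we do not know whether any loss is necessary. We have not optimized the absolute constants. The dependence on $k$ refers to Euclidean label balls and may differ for cubes or simplices.

Within this setting, the linear sign-rank bound is special to scalar predictions. With two or more outputs, the restriction imposed by convex squared loss is a bound on polynomial degree, and the correct order of that degree is $\min(k,q)/\sqrt\mu$.

## AI USE STATEMENT

An AI system formulated the question, developed the proofs and wrote the manuscript. The arguments have not been checked by a proof assistant or an independent expert.

## REPRODUCIBILITY AND ETHICS STATEMENTS

No result relies on computation or data. Apart from textbook facts, the proofs use the generalized Forster bound stated in Section 4 and the function fields described in Appendix A.

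## REFERENCES

Scott Aaronson and Avi Wigderson. Algebrization: A new barrier in complexity theory. *ACM Transactions on Computation Theory*, 1(1), 2009.

Anonymous. The price of convexity in squared-loss representations. Submission to ICLR 2027, 2026.

Daniel Azagra, Erwan Le Gruyer, and Carlos Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 274(10), 2018.

Piermarco Cannarsa and Carlo Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

Guy Chavent and Karl Kunisch. On weakly nonlinear inverse problems. *SIAM Journal on Applied Mathematics*, 56(2), 1996.

Bogdan Chornomaz, Shay Moran, and Tom Waknine. On reductions and representations of learning problems in Euclidean spaces. In *STOC*, 2025. arXiv:2411.10784.

Jürgen Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4):612–625, 2002.

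Jürgen Forster, Matthias Krause, Satyanarayana V. Lokam, Rustam Mubarakzjanov, Niels Schmitt, and Hans Ulrich Simon. Relations between communication complexity, linear arrangements, and computational complexity. In *FSTTCS*, 2001.

Arnaldo Garcia and Henning Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *Journal of Number Theory*, 61(2):248–273, 1996.

Martin Hanke, Andreas Neubauer, and Otmar Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numerische Mathematik*, 72, 1995.

Bernd Kirchheim and Jan Kristensen. Differentiability of convex envelopes. *Comptes Rendus de l'Académie des Sciences, Série I*, 333, 2001.

Hartmut Klauck. Rectangle size bounds and threshold covers in communication complexity. In *IEEE Conference on Computational Complexity*, 2003.

Adam R. Klivans and Rocco A. Servedio. Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 74(1), 2008.

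Aviad Rubinstein. Hardness of approximate nearest neighbor search. In *STOC*, 2018. arXiv:1803.00904.

Robert C. Williamson, Elodie Vernet, and Mark D. Reid. Composite multiclass losses. *Journal of Machine Learning Research*, 17, 2016.

## A AUXILIARY DETAILS FOR THE PROOFS

**Proof of Proposition 2.** Fix an input. The zero label shows that $\|h\|^2$ is convex. If it equals one at an interior point, it equals one everywhere. In that case $\langle y,h\rangle$ is concave for every $y$, so $h$ is affine. An affine map from a convex set into a sphere is constant, and we take $A_x=0$.

Otherwise $\|h\|<1$ throughout the interior. Let $U$ be an open ball whose closure lies in the interior. On $U$, the map $h$ is $\beta$-Lipschitz and $\|h\|\le1-r$, for some $\beta,r>0$. Applying (3) at $\theta_0\pm v\in U$ gives
$$\|h(\theta_0+v)+h(\theta_0-v)-2h(\theta_0)\|\le\beta^2\|v\|^2/r.$$
This holds at differentiability points $\theta_0$, and hence at all points by continuity. Each coordinate of $h$ is thus both semiconvex and semiconcave with linear modulus. It follows that the Jacobian $J$ exists everywhere on $U$ and is locally Lipschitz (Cannarsa & Sinestrari, 2004).

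At almost every point, $h$ therefore has a symmetric second derivative $B$. Letting $\theta\to\theta_0$ in (3) gives $\|B[v,v]\|\le\|Jv\|^2/r$. Polarizing with the vectors $su\pm v/s$ yields
$$\|B[u,v]\|\le\inf_{s>0}\frac{s^2\|Ju\|^2+s^{-2}\|Jv\|^2}{2r}=\frac{\|Ju\|\,\|Jv\|}r.$$
For fixed $v$ and every $\varepsilon>0$, the function $\log(\|Jv\|^2+\varepsilon)$ is consequently $(2\beta/r)$-Lipschitz on $U$. Letting $\varepsilon\downarrow0$ shows that $Jv$ vanishes either everywhere or nowhere on $U$. By connectedness, $\ker J$ is constant on the interior of $\Theta$.

Let $A_x$ be the Jacobian at one interior point. If $\theta,\theta'$ are interior and $A_x\theta=A_x\theta'$, then $h$ is constant on the segment between them. For boundary points, move both toward a common interior point and use continuity along segments. So $h$ factors through $A_x$. Conversely, if two interior points have the same prediction, (3) places their difference in $\ker J$. This proves injectivity. □

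**Proof of Proposition 5.** Fix a row and let $\delta=\mu/4$. Choose a maximal set of witnesses $\theta_1,\dots,\theta_M$ whose predictions have pairwise distances greater than $\delta$. Lemma 4 gives $M\le(6/\delta)^{2\kappa}$. The convex sets $V_j=\{\theta:\|h(\theta)-h(\theta_j)\|\le\delta\}$ cover all the witnesses.

The functions $g_\pm=\|h\pm e_1\|^2/4$ are convex in $\theta$, take values in $[0,1]$ and are $1$-Lipschitz in the prediction. Their difference is $g_+-g_-=\langle e_1,h\rangle$.

Put $\lambda=\delta^2/2$ and $V_j'=(1-\lambda)V_j+\lambda\Theta\supseteq V_j$. On $V_j'$, inequality (2) gives $\|h-h(\theta_j)\|\le2\delta$, so $g_\pm\ge g_\pm(\theta_j)-2\delta$. Separate the strict epigraph of $g_\pm$ from $V_j'\times\{g_\pm(\theta_j)-2\delta\}$. The separating hyperplane is not vertical, because $V_j'\subseteq\Theta$ has nonempty interior. We obtain affine functions $b_j^\pm$ with
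$$b_j^\pm\le g_\pm\ \text{ on }\Theta,\qquad b_j^\pm\ge g_\pm(\theta_j)-2\delta\ \text{ on }V_j'.$$
In particular $b_j^\pm\ge g_\pm-3\delta$ on $V_j$. Evaluating at $(1-\lambda)\theta_j+\lambda\theta$ also gives $b_j^\pm(\theta)\ge-2\delta/\lambda=-4/\delta$ for every $\theta\in\Theta$.

Let $\chi(s)=T_D(1+\delta s/4)$, where $T_D$ is the Chebyshev polynomial of degree $D$. Then $|\chi|\le1$ on $[-4/\delta,0]$, and $\chi$ increases from one on $[0,1]$. The derivative of $\operatorname{arcosh}(1+\delta s/4)$ is at least $\sqrt\delta/3$ on $(0,1]$. Hence, for the stated $D$,
$$\chi(s+\delta)\ge\tfrac12\exp(D\delta^{3/2}/3)\,\chi(s)>2M\chi(s)\qquad(0\le s\le1-\delta).$$

Define $P=\sum_j\chi(b_j^+)-\sum_j\chi(b_j^-)$, a polynomial of degree at most $D$. At a positive witness $g_+\ge g_-+4\delta$, so some $b_j^+\ge g_-+\delta$, while every $b_j^-\le g_-$. Therefore $P\ge\chi(g_-+\delta)-2M\chi(g_-)>0$. By symmetry, $P<0$ at negative witnesses. Counting monomials completes the proof. □

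**Proof of Lemma 7.** If $K<96$, take $\mathbb F=\mathbb F_p$, $n=L=1$ and $E$ the identity. Otherwise let $Q$ be the least power of $p$ that is at least $16$, and let $\mathbb F=\mathbb F_{Q^2}$. Its degree over $\mathbb F_p$ is at most $8$.

For every $i\ge1$, the tower of Garcia & Stichtenoth (1996) contains a function field with full constant field $\mathbb F$, genus at most $Q^i$ and at least $(Q-1)Q^i$ rational places. For $i=0$, the rational function field has these properties.

Put $T=K/96$, choose $i\ge0$ with $Q^i\le T<Q^{i+1}$, and set
$$n=\lfloor\min(T,\,Q^{i+1}/15)\rfloor,\qquad L=12n.$$
Then $n\ge Q^i$, $n\ge T/30\ge K/3000$ and $\nu L\le96n\le K$. The $i$th function field has genus $g\le n$ and at least $14n$ rational places. Choose distinct rational places $P_\infty,R_1,\dots,R_n,P_1,\dots,P_L$.

The divisor $3nP_\infty-\sum_jR_j$ has degree $2n>2g-2$. By Riemann–Roch, evaluation at $R_1,\dots,R_n$ maps $\mathcal L(3nP_\infty)$ onto $\mathbb F^n$. Choose a linear right inverse $x\mapsto f_x$, and define $E(x)=(f_x(P_l))_{l\le L}$.

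The function $f=\sum_tf_{x_t}f_{a_t}$ lies in $\mathcal L(6nP_\infty)$ and satisfies $\sum_jf(R_j)=\sum_t\langle x_t,a_t\rangle$. If this sum is nonzero, then $f\ne0$, so $f$ has at most $6n=L/2$ zeros. Its values at $P_1,\dots,P_L$ form the word in the statement. □

## B BOUNDARY EXAMPLES AND INTERPRETATION

**Two classes and three classes.** A probability forecast for two classes is a scalar, so convex Brier losses force sign-rank at most $q+1$. For three classes, send the two outputs $(f,z)$ of (1) to
$$\Big(\frac38,\frac38,\frac14\Big)+\frac f{\sqrt2}(1,-1,0)+\frac z{\sqrt6}(1,1,-2).$$
This map is an isometry onto the plane of the probability simplex, and the image of the unit disk contains the simplex. All Brier losses are therefore convex. Since $0\le z\le1/4$ and $|f|\le1/16$, the forecast is a probability vector whose third entry is the smallest. Its most likely class is determined by the sign of $f$. Thus a third class that is never predicted reduces the number of parameters needed for all parities from exponential to $d$.

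**Why the margin cannot be ignored.** The scalar bound is independent of the margin. With two outputs, the last construction in Theorem 10 reaches sign-rank $\lfloor1/(16\sqrt\mu)\rfloor$ using a single parameter. No bound in terms of $q$ and $k$ alone is possible.
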